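# The Optimal Width Factor of Auxiliary Neural Networks in Observer-Based Safety Monitoring

Claude

*Autonomous unpublished manuscript*

## Abstract

Interval observers for systems with an embedded neural network bound its output by two auxiliary networks, obtained by splitting the weights according to sign. These bounds depend on the weights and not only on the function computed. We determine how narrow they can be made when a ReLU network may be replaced by an exactly equivalent one of unrestricted size. Every ReLU network with $n\ge2$ inputs has an equivalent whose bounds, on all boxes simultaneously, are within a factor $O(n/\sqrt{\ln n})$ of the coordinatewise Lipschitz bound. For some functions, no equivalent ReLU network improves on this order. As an application, a linear program involving only the plant and the slopes of the network guarantees the existence of an observer whose width converges exponentially, up to input uncertainty. In the worst case, the factor in this program cannot be lowered by more than a constant.

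## 1. Introduction

When a neural network operates inside a feedback loop, guaranteed bounds on the state are needed while the system runs. Interval observers supply such bounds (Efimov & Raïssi, 2016). Xiang (2021) and T. Wang et al. (2024) treat the network by means of two auxiliary networks, which carry lower and upper estimates through the layers. The width of the output estimate is fed back into the width of the state estimate, so the ratio of the two governs convergence.

Xiang (2021, Lemma 2) bounds this ratio by products of absolute weights, and T. Wang et al. (2024) control it through quadratic constraints. Both take the weights as given. However, equivalent networks can have very different auxiliary networks. Writing $x$ as $(t+1)x-tx$, for example, multiplies the width by $2t+1$. This raises the question of how much of the loss can be removed by rewriting the network without changing the controller.

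The auxiliary networks perform interval bound propagation (Gowal et al., 2018). Classical interval analysis bounds its width linearly, with a constant that depends on the formula used (Moore, 1966). Baader et al. (2020) and Z. Wang et al. (2022) construct approximating networks whose interval bounds are tight up to an additive error. Such an error leaves a residual width in an observer. Mirman et al. (2022) and Baader et al. (2024) show that perfectly tight bounds are impossible for some simple functions, but do not determine the best multiplicative loss. Mao et al. (2024) study that loss for given networks, and Mao et al. (2026) use equivalent rewriting for the stronger multi-neuron relaxations. To our knowledge, no bound depending only on the dimension was known for exact rewriting, nor any lower bound growing with the dimension.

This paper makes three contributions. (1) Every ReLU network with $n\ge2$ inputs is shown to have an exact rewriting with width factor $O(n/\sqrt{\ln n})$ on all boxes, whatever its depth or number of linear pieces. The size of the new network is not controlled. (2) A matching worst-case lower bound is proved for ReLU networks of every width and depth. (3) The two bounds give an observer design condition that does not involve the weights and whose factor is optimal up to a constant.

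Section 2 formulates the problem. Section 3 proves the two bounds, Section 4 applies them to observer design, and Section 5 concludes.

*Notations:* $|\cdot|$ is the Euclidean norm, $t_+=\max\{t,0\}$, and $\mathbf 1$ is the vector of ones. Inequalities and positive parts of arrays are entrywise. A matrix is Metzler if its off-diagonal entries are nonnegative. CPWL means continuous and piecewise affine with finitely many pieces. Homogeneous means positively homogeneous, of degree one unless stated otherwise. The constants $c_0,c_1,c_2$ are positive and absolute.

## 2. System Description and Problem Formulation

### 2.1 System Description

We consider the model of T. Wang et al. (2024), without its additional Lipschitz term:

$$\dot x=Ax+B_\Phi\Phi(x)+B_uu,\qquad y=Cx,\tag{1}$$

where $x\in\mathbb R^n$, $B_\Phi\ge0$ and $B_u\ge0$. The function $\Phi$ is computed by a ReLU network

$$\omega^{[0]}=x,\quad v^{[l]}=W^{[l]}\omega^{[l-1]}+b^{[l]},\quad \omega^{[l]}=(v^{[l]})_+,\quad \Phi=v^{[L+1]}.\tag{2}$$

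Any network (2) that computes $\Phi$ on $\mathbb R^n$ is called a *realization* of $\Phi$. Since $\max\{a,b\}=a+(b-a)_+$, every CPWL function has a realization by the following lemma.

**Lemma 1** (Ovchinnikov, 2002). *A scalar CPWL function on $\mathbb R^n$ is a finite maximum of finite minima of its affine pieces.*

Put $\overline W=W_+$ and $\underline W=W-W_+$. The auxiliary networks start from $\underline\omega^{[0]}=\underline x$ and $\overline\omega^{[0]}=\overline x$, and compute

$$\begin{aligned}\underline v^{[l]}&=\overline W^{[l]}\underline\omega^{[l-1]}+\underline W^{[l]}\overline\omega^{[l-1]}+b^{[l]},&\underline\omega^{[l]}&=(\underline v^{[l]})_+,\\ \overline v^{[l]}&=\overline W^{[l]}\overline\omega^{[l-1]}+\underline W^{[l]}\underline\omega^{[l-1]}+b^{[l]},&\overline\omega^{[l]}&=(\overline v^{[l]})_+.\end{aligned}\tag{3}$$

Their outputs are $\underline\Phi=\underline v^{[L+1]}$ and $\overline\Phi=\overline v^{[L+1]}$. This is interval arithmetic, so $[\underline\Phi,\overline\Phi]$ contains the values of $\Phi$ on the box $[\underline x,\overline x]$ and grows with the box. The observer is

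$$\begin{aligned}\dot{\underline x}&=(A-\underline LC)\underline x+\underline Ly+B_\Phi\underline\Phi(\underline x,\overline x)+B_u\underline u,\\ \dot{\overline x}&=(A-\overline LC)\overline x+\overline Ly+B_\Phi\overline\Phi(\underline x,\overline x)+B_u\overline u.\end{aligned}\tag{4}$$

**Assumption 1.** The matrices $A-\underline LC$ and $A-\overline LC$ are Metzler, $\underline x(0)\le x(0)\le\overline x(0)$, and the bounded inputs satisfy $\underline u\le u\le\overline u$.

Under this assumption the errors $\underline e=x-\underline x$ and $\overline e=\overline x-x$ stay nonnegative. Indeed, their vector field is Lipschitz and does not point out of the nonnegative orthant.

### 2.2 Problem Formulation

Let $G$ be the *slope matrix* of $\Phi$, with $G_{ki}=\operatorname{ess\,sup}|\partial\Phi_k/\partial x_i|$. It depends only on the function. It is the smallest matrix for which the range of $\Phi$ on every box has width at most $G(\overline x-\underline x)$.

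**Definition 1.** A realization has *width factor* $\kappa$ if

$$\overline\Phi(\underline x,\overline x)-\underline\Phi(\underline x,\overline x)\le\kappa\,G(\overline x-\underline x)\qquad\text{for all }\underline x\le\overline x.\tag{5}$$

Let $\kappa_n$ be the supremum, over CPWL functions on $\mathbb R^n$, of the infimum of the width factors of their realizations.

**Problem 1.** Is $\kappa_n$ finite? If so, how does it grow with $n$, and what does this imply for the observer (4)?

## 3. Optimal Design of Auxiliary Neural Networks

The upper bound is proved by induction on the dimension. Near a ray, a homogeneous CPWL function is a linear function plus a function of fewer variables. We glue the resulting local realizations, and arrange that the gluing adds little to the error coming from the induction. The lower bound shows that this accumulation cannot be avoided. The plant plays no role in this section, and $u$ denotes a direction.

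### 3.1 Gluing Local Realizations

**Definition 2.** An *expression* on a Euclidean space $E$ is a finite formula built from linear forms by linear combinations and positive parts. A *zonotope* is a set $K=x+\sum_{i=1}^n[-1,1]z_i$, specified by its center $x$ and generators $z_i$. Its size is $V=V(K)=\sum_i|z_i|$.

An expression $N$ is evaluated on $K$ by taking the exact range of each linear form and then applying interval arithmetic. The result is $[\underline N,\overline N]$, and its *error* is

$$e_N=\max\{\overline N-N(x),\ N(x)-\underline N\}.$$

By Lemma 1, every homogeneous CPWL function has an expression. The endpoints are continuous and homogeneous in $(x,z_1,\dots,z_n)$, and they enclose $N(K)$. For a linear form $\ell$ and expressions $N,N_j$,

$$e_\ell=\sum_i|\ell(z_i)|,\qquad e_{N_+}\le e_N,\qquad e_{\sum t_jN_j}\le\sum_j|t_j|e_{N_j}.$$

In particular, $e_N=O(V)$ for each fixed $N$. Let $\mathcal K$ be the compact family of zonotopes with $|x|=1$ and $V\le1/2$.

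The next two lemmas adapt the gates and range slicing of Baader et al. (2020) and Z. Wang et al. (2022). Here the function must be reproduced exactly, and the error must be proportional to $V$.

**Lemma 2.** *Let $\mathcal A,\mathcal B$ be disjoint, relatively closed cones in $E\setminus\{0\}$, and let $\Lambda>0$. There is an expression $g$ with $\underline g\ge0$ such that, for $K\in\mathcal K$, we have $\overline g=0$ if $K\subset\mathcal A$ and $\underline g\ge\Lambda$ if $K\subset\mathcal B$.*

*Proof.* In orthonormal coordinates put $q(y)=\sum_j\big((y_j)_++(-y_j)_+\big)$. Then $\underline q>0$ on $\mathcal K$, because $V<|x|$ implies $|x_j|>\sum_i|z_{ij}|$ for some $j$.

Let $\mathcal K_{\mathcal A}$ and $\mathcal K_{\mathcal B}$ be the compact subfamilies contained in the two cones. If $K\in\mathcal K_{\mathcal A}$ and $K'\in\mathcal K_{\mathcal B}$, then $0\notin\operatorname{conv}(K'\cup-K)$. Hence some linear form is negative on $K$ and positive on $K'$.

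Fix $K$. By compactness, a finite sum of positive parts of such forms has a positive lower endpoint throughout $\mathcal K_{\mathcal B}$, and evaluates to $\{0\}$ near $K$. By compactness again, finitely many such sums $g_j$ can be chosen so that on each member of $\mathcal K_{\mathcal A}$ at least one evaluates to $\{0\}$. For large $t$, take

$$g=t\Big(q-t\sum_j(q-tg_j)_+\Big)_+.$$

On $\mathcal K_{\mathcal B}$ we have $\underline g=t\underline q\ge\Lambda$. On $\mathcal K_{\mathcal A}$ we have $\overline g\le t(\overline q-t\underline q)_+=0$. ∎

**Lemma 3.** *Let $\rho$ be an expression with $\underline\rho\ge0$ on every zonotope. Let $\phi$ be continuous and homogeneous of degree zero on $E\setminus\{0\}$, put $\|\phi\|=\max|\phi|$, and suppose that $h=\rho\phi$ is CPWL. For each unit vector $u$, let $D_u$ be an expression equal to $h$ near $u$. Given $\varepsilon>0$, for every sufficiently small $\eta>0$ there is an expression $N$ for $h$ with the following properties.*

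*(i) On every zonotope, $e_N\le2(\|\phi\|+\varepsilon)\overline\rho$.*

*(ii) If $K\in\mathcal K$ and $V\ge\eta$, then*
$$e_N\le\rho(x)\max_{y\in K}|\phi(y)-\phi(x)|+\|\phi\|e_\rho+\varepsilon V.$$

*(iii) If $K\in\mathcal K$ and $V\le\eta$, then for some unit vector $u$ with $|u-x|\le\varepsilon$,*
$$e_N\le e_{D_u}+3|\phi(u)|e_\rho+\varepsilon V.$$

*Proof.* **Step 1: a partition.** Fix $M\ge1$ with $e_\rho\le MV$. Around each unit vector $u$, choose an open cone on which $D_u=h$, $|\phi-\phi(u)|\le\varepsilon/(6M)$, and all unit vectors lie within $\varepsilon$ of $u$.

By compactness, there are finitely many of these cones $U_i$, with centers $u_i$, and homogeneous CPWL functions $b_i\ge0$ such that $\sum b_i>0$ off the origin and $\operatorname{supp}b_i\subset U_i\cup\{0\}$. Write $D_i=D_{u_i}$ and put

$$H_0=0,\qquad H_i=\min\{\rho,\ t(b_1+\dots+b_i)\},\qquad\mu_i=H_i-H_{i-1}.$$

For large $t$ we have $\sum\mu_i=\rho$. Moreover $\mu_i\ge0$, and $\mu_i=0$ wherever $b_i=0$. Fix expressions for all $H_i$ and $\mu_i$.

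Let $I(x)=\{i:b_i(x)>0\}$. Take any $\eta$ so small that $|x|=1$, $V\le\eta$ and $i\in I(x)$ imply $K\subset U_i$. A parameter $\delta>0$ will be chosen last. The constants in $O(\cdot)$ do not depend on it.

**Step 2: the expression.** Define the clamp

$$\operatorname{cl}(a,b)=\big(b-(b-a)_+\big)_+=\min\{a,b\}_+.$$

Its interval evaluation is

$$\Big[\min\{\underline b,\ \underline a-(\overline b-\underline b)\}_+,\ \ \min\{\overline b,\ \overline a+(\overline b-\underline b)\}_+\Big].\tag{6}$$

For real $a$ and $b,b'\ge0$, it satisfies

$$\operatorname{cl}(a,b)+\operatorname{cl}(a-b,b')=\operatorname{cl}(a,b+b').\tag{7}$$

For integers $0\le k\le\|\phi\|/\delta$, put

$$s_k=\sum_i\operatorname{cl}(D_i-k\delta\rho-\delta H_{i-1},\ \delta\mu_i).$$

Since $D_i=h$ wherever $\mu_i>0$, identity (7) shows that $s_k$ computes $\operatorname{cl}(h-k\delta\rho,\delta\rho)$.

Choose $\Lambda>\max_{\mathcal K}(\overline s_k+\delta\overline\rho)$. Apply Lemma 2 to obtain

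- $g_k$ for $\mathcal A=\{\phi\le(k+1)\delta\}$ and $\mathcal B=\{\phi\ge(k+2)\delta\}$;
- $g_k'$ for $\mathcal A=\{\phi\ge k\delta\}$ and $\mathcal B=\{\phi\le(k-1)\delta\}$.

Set $S_k=\operatorname{cl}(s_k+g_k-g_k',\delta\rho)$. Where $g_k>0$ we have $s_k=\delta\rho$ and $g_k'=0$. Where $g_k'>0$ we have $s_k=g_k=0$. Thus $S_k$ and $s_k$ compute the same function, and $N^+=\sum_kS_k$ computes $h_+$.

Construct $N^-$ in the same way from $-h$ and $-D_i$, and put $N=N^+-N^-$. Each $S_k$ evaluates inside $[0,\delta\overline\rho]$, which proves (i) when $\delta\le\varepsilon$.

**Step 3: proof of (ii).** For $K\in\mathcal K$, let $\phi^\vee=\max_K\phi$ and $\phi^\wedge=\min_K\phi$. Formula (6) and the properties of the gates give

$$\overline S_k\le\begin{cases}\delta\overline\rho,&k\delta\le\phi^\vee-\delta,\\ \overline s_k+2\delta e_\rho,&|k\delta-\phi^\vee|<\delta,\\ 0,&k\delta\ge\phi^\vee+\delta,\end{cases}\qquad \underline S_k\ge\begin{cases}\delta\underline\rho,&k\delta\le\phi^\wedge-2\delta,\\ \underline s_k-2\delta e_\rho,&\phi^\wedge-2\delta<k\delta\le\phi^\wedge,\\ 0,&k\delta>\phi^\wedge.\end{cases}\tag{8}$$

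Each middle case contains at most two indices. Using the bounds $0$ and $\delta\overline\rho$ for these indices, we get

$$\overline{N^+}\le\big((\phi^\vee)_++2\delta\big)\overline\rho,\qquad\underline{N^+}\ge\big((\phi^\wedge)_+-2\delta\big)\underline\rho.$$

Together with the corresponding bounds for $N^-$, this gives

$$\overline N\le\phi^\vee\rho(x)+\|\phi\|e_\rho+4\delta\overline\rho,$$

and symmetrically for $\underline N$. Property (ii) follows once $4\delta\max_{\mathcal K}\overline\rho\le\varepsilon\eta$.

**Step 4: proof of (iii).** Let $V\le\eta$, and put

$$\phi^*=\max_K|\phi|,\qquad r=\max_{i\in I(x)}e_{D_i}+\phi^*e_\rho,\qquad T_k(t)=\operatorname{cl}(t-k\delta\rho(x),\delta\rho(x)).$$

For $y\in K$ we have $\phi(y)\rho(x)=h(y)-\phi(y)(\rho(y)-\rho(x))$. Since $D_i=h$ on $K$ for $i\in I(x)$,

$$h(x)-r\le\phi^\wedge\rho(x)\le\phi^\vee\rho(x)\le h(x)+r.\tag{9}$$

In either middle case of (8), $k\delta\le\phi^*+\delta$. For $i\in I(x)$, the first argument of the $i$th clamp in $s_k$ therefore has error at most $r+O(\delta V)$. All second arguments have error $O(\delta V)$. For $i\notin I(x)$ we have $\mu_i(x)=0$, so that clamp evaluates inside $[0,O(\delta V)]$. Hence (6) and (7) give

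$$T_k(h(x)-r)-O(\delta V)\le\underline s_k\le\overline s_k\le T_k(h(x)+r)+O(\delta V).$$

By (9), $T_k(h(x)+r)=\delta\rho(x)$ in the first upper case of (8), and $T_k(h(x)-r)=0$ in the last lower case. Each first case contains at most $\phi^*/\delta$ indices. Summing (8) with the help of (7) yields

$$(h(x)-r)_+-\phi^*e_\rho-O(\delta V)\le\underline{N^+}\le\overline{N^+}\le(h(x)+r)_++\phi^*e_\rho+O(\delta V).$$

The same holds for $N^-$ with $-h$ in place of $h$. Therefore

$$e_N\le\max_{i\in I(x)}e_{D_i}+3\phi^*e_\rho+O(\delta V).$$

Take $u=u_i$ for a maximizing index. Then $\phi^*\le|\phi(u)|+\varepsilon/(6M)$, and (iii) follows for small $\delta$. ∎

The coefficient of $e_{D_u}$ in (iii) is one, so the gluing does not multiply the inductive error. It remains to find a $\rho$ whose error is small in the directions where that inductive error occurs.

### 3.2 Upper Bound on the Width Factor

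Consider a finite arrangement of hyperplanes through the origin of $E$. Its *flats* are the intersections of its hyperplanes, including $E$ itself. Let $P_x$ be the orthogonal projection onto the smallest flat containing $x$, and let $P_x^\perp=I-P_x$. The following construction is in the spirit of controlled tubular neighborhoods (Mather, 2012).

**Lemma 4.** *For every $\varepsilon>0$ there is a smooth map $R:E\to E$ such that, for all $x,z$,*

$$|R(x)-x|\le\varepsilon,\qquad|DR(x)z|\le|P_xz|+\varepsilon|z|.$$

*Proof.* List the flats $F_1,\dots,F_m=E$ by nondecreasing dimension, with orthogonal projections $\Pi_k$. Put $\varepsilon'=\varepsilon/(2m)$. We successively choose radii $\varepsilon\ge r_1\ge r_2\ge\cdots$ and functions $\theta_k(x)=\chi_k(\operatorname{dist}(x,F_k))$. Here $\chi_k$ is smooth, takes values in $[0,1]$, equals one near zero, vanishes on $[r_k,\infty)$, and satisfies $|t\chi_k'(t)|\le\varepsilon'$. A cutoff that varies slowly in $\ln t$ has these properties.

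For $k>1$, take $r_k$ so small that $r_k\sup|\chi_{k-1}'|\le\varepsilon'$ and the following holds. Whenever a flat $F$ does not contain $F_k$, so that $F\cap F_k=F_j$ with $j<k$, every $x\in F$ within distance $r_k$ of $F_k$ has $\theta_j(x)=1$. This is possible because $\operatorname{dist}(x,F_j)=O(\operatorname{dist}(x,F_k))$ on $F$.

Define $R_m=I$, $R_k=\theta_k\Pi_k+(1-\theta_k)R_{k+1}$ and $R=R_1$. Inductively, $|R_k(x)-x|\le r_k$. The term of $DR_k$ that contains $\nabla\theta_k$ has norm at most

$$\big(\operatorname{dist}(x,F_k)+r_{k+1}\big)|\chi_k'|\le2\varepsilon'.$$

Thus $DR$ is within $\varepsilon$ of the convex combination $\sum_k\theta_k\prod_{j<k}(1-\theta_j)\,\Pi_k$. If $x\in F$, the choice of radii makes the coefficient of every $F_k\not\subset F$ vanish. ∎

We say that $\mathrm H(d,\Gamma)$ holds if every homogeneous, 1-Lipschitz CPWL function on a Euclidean space of dimension at most $d$ has an expression with error at most $\Gamma V$ on all zonotopes.

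**Lemma 5.** *Assume $\mathrm H(d-1,\Gamma)$ and $\dim E=d$. Let $h$ be continuous and linear on each chamber of an arrangement, with gradients of norm at most $\lambda$ near a unit vector $u$. Then there are $a,b\ge0$ with $a^2+b^2=\lambda^2$ and $|h(u)|\le a$, and an expression $D_u$ equal to $h$ near $u$, such that*

$$e_{D_u}\le aV(P_uK)+\Gamma bV(P_u^\perp K).$$

*Proof.* The gradients on the chambers adjacent to $u$ have a common projection $p$ onto the smallest flat $F$ containing $u$. Near $u$ we can therefore write $h(y)=p\cdot y+h'(P_u^\perp y)$, with $h'$ homogeneous and CPWL on $F^\perp$. Put $a=|p|$. By Pythagoras, $h'$ is Lipschitz with constant $b=\sqrt{\lambda^2-a^2}$. Since $u\in F$, we have $\dim F^\perp<d$, and the hypothesis applies to $h'$. ∎

Now fix $\tau\ge1$ and a smooth function $\Psi$ with $0\le\Psi'\le2$, equal to zero on $(-\infty,\tau]$ and to one on $[\tau+1,\infty)$. For a standard normal variable $\gamma_1$, put

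$$\sigma=\mathbb E\Psi(\gamma_1),\qquad\alpha=\frac5\tau,\qquad\beta=\frac{16}{\tau\sigma}.$$

Since $\tau\sigma<\mathbb E\gamma_1\Psi(\gamma_1)\le1$, we have $\beta\ge16$.

We use two standard facts about a standard Gaussian vector $\gamma$ (see Boucheron et al., 2013). The Sudakov–Fernique inequality states that $\mathbb E\max_{y\in K}\gamma\cdot F(y)\le\lambda\,\mathbb E\max_{y\in K}\gamma\cdot y$ for a $\lambda$-Lipschitz map $F$. The Gaussian Poincaré inequality states that a $\lambda$-Lipschitz function of $\gamma$ has variance at most $\lambda^2$.

**Lemma 6.** *Assume $\mathrm H(d-1,\Gamma)$ for some finite $\Gamma$, and fix an arrangement in a space $E$ of dimension $d$. There are an expression $\rho$ and a number $\eta_1>0$ such that:*

*(a) $\rho(y)\ge|y|$ for all $y$, and $\underline\rho\ge0$ and $e_\rho\le\beta V$ on every zonotope;*

*(b) if $x,u$ are unit vectors with $|x-u|\le\eta_1$, and $K$ has center $x$ and $V\le\eta_1$, then*
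$$e_\rho\le\beta V(P_uK)+\alpha V(P_u^\perp K).$$

*Proof.* **Step 1: smooth pieces.** Let $\gamma$ be standard Gaussian in $E$. For unit vectors $u$, and unit vectors $z\perp u$,

$$\mathbb E(\gamma\cdot u)\Psi(\gamma\cdot u)>\tau\sigma,\qquad\mathbb E\Psi(\gamma\cdot u)|\gamma\cdot z|=\sigma\sqrt{2/\pi}<\sigma.$$

Let $\xi$ be the conditional expectation of $\gamma$ with respect to a finite partition. If $\xi$ is close enough to $\gamma$ in $L^2$, both strict inequalities hold for $\xi$, uniformly in $u$ and $z$. By Jensen's inequality, the expectation of any convex function of $\xi$ is at most its value for $\gamma$.

Take $R$ from Lemma 4 with tolerance $\varepsilon_R$, and define

$$\hat R(y)=R(y/|y|),\qquad\psi_\xi(y)=\Psi(\xi\cdot\hat R(y)),\qquad f_\xi(y)=(\xi\cdot y)\psi_\xi(y).$$

Choose $\varepsilon_R\le\sigma/4$ so small that every $\psi_\xi$ is supported in $\{\xi\cdot y\ge\frac34|y|\}$ and, for $u,z$ as above,

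$$\mathbb Ef_\xi(u)>\tau\sigma,\qquad\mathbb E\psi_\xi(u)|\xi\cdot z|<\sigma.\tag{10}$$

For unit $u$ and arbitrary $z$ we have $|D\hat R(u)z|\le|P_uz|+\varepsilon_R|z|$, because $P_uu=u$. In particular, $\hat R$ is 3-Lipschitz on each $K\in\mathcal K$.

**Step 2: expressions for the pieces.** Below, $o(1)$ refers to $\varepsilon\to0$, uniformly in $K$, with all previous choices fixed. Interpolate $f_\xi$ on a uniform triangulation of the surface of a cube, with mesh at most $\varepsilon$, and extend homogeneously. This gives a CPWL function $h_\xi$ such that $h_\xi-f_\xi$ has Lipschitz constant $o(1)$.

For small $\varepsilon$, the function $h_\xi$ is supported in $\{\xi\cdot y\ge|y|/2\}$. Thus $h_\xi=(\xi\cdot y)_+\phi_\xi$, where $\phi_\xi-\psi_\xi$ and its gradient are $o(1)$ on $\{|y|\ge1/2\}$.

Apply Lemma 5 to $h_\xi(y)-\nabla f_\xi(u)\cdot y$, using an arrangement adapted to that function. It follows that $h_\xi$ has a local expression at each unit vector $u$, with error at most

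$$\sum_i|\nabla f_\xi(u)\cdot z_i|+o(1)V.$$

Now apply Lemma 3 with $(\xi\cdot y)_+$ in the role of $\rho$, with tolerance $\varepsilon$, and with one $\eta\le\varepsilon$ for all values of $\xi$. Call the resulting expressions $N_\xi$, and put

$$\rho=\Big(\frac1{\tau\sigma}\mathbb EN_\xi\Big)_+.$$

The expectation is a finite sum. By (10), $\rho(y)\ge|y|$ for small $\varepsilon$. It remains to estimate $\mathbb Ee_{N_\xi}$.

**Step 3: three sizes of zonotopes.** If $|x|\le2V$, Lemma 3(i) gives

$$\mathbb Ee_{N_\xi}\le(2+o(1))(|x|+V)\le7V.$$

Otherwise, by homogeneity, we may assume $K\in\mathcal K$.

Suppose that $V\ge\eta$, and put $Y(\xi)=\max_{y\in K}|\xi\cdot(\hat R(y)-\hat R(x))|$. The Sudakov–Fernique inequality, applied to both signs, gives $\mathbb EY(\gamma)\le6V$. The function $Y$ is $3V$-Lipschitz, so $\mathbb EY(\xi)^2\le\mathbb EY(\gamma)^2\le45V^2$. Lemma 3(ii) and Cauchy–Schwarz now give

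$$\mathbb Ee_{N_\xi}\le2\,\mathbb E\big[|\xi\cdot x|Y(\xi)\big]+(1+o(1))V\le16V.$$

Finally, suppose that $V\le\eta$, and let $u$ be any unit vector within $\varepsilon$ of $x$. Lemma 3(iii) and the uniform continuity of $\psi_\xi$ and $\nabla f_\xi$ on the sphere give

$$e_{N_\xi}\le\sum_i\Big(4\psi_\xi(u)|\xi\cdot z_i|+2|\xi\cdot u|\,|\xi\cdot D\hat R(u)z_i|\Big)+o(1)V.$$

Split $z_i=P_uz_i+P_u^\perp z_i$ in the first term and use (10). Apply Cauchy–Schwarz to the second term. For small $\varepsilon$ this yields

$$\begin{aligned}\mathbb Ee_{N_\xi}&\le6V(P_uK)+4\sigma V(P_u^\perp K)+(2\varepsilon_R+o(1))V\\&\le7V(P_uK)+5\sigma V(P_u^\perp K)\le12V.\end{aligned}$$

Dividing by $\tau\sigma$ proves (a), and proves (b) with $\eta_1=\eta$. ∎

**Proposition 1.** *For every $d\ge0$, $\mathrm H(d,\Gamma_d)$ holds with $\Gamma_d^2=49\beta^2+20\alpha^2d$.*

*Proof.* The case $d=0$ is trivial. Assume the claim for $d-1$, and write $\Gamma=\Gamma_{d-1}$. Let $h$ be homogeneous, CPWL and 1-Lipschitz in dimension $d$. Choose an arrangement on whose chambers $h$ is linear.

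Take $\rho$ from Lemma 6 and the expressions $D_u$ from Lemma 5 with $\lambda=1$. Applying Lemma 6(a) to segments shows that $\rho$ is $\beta$-Lipschitz. Put $\phi=h/\rho$, so that $\|\phi\|\le1$. Apply Lemma 3 with small $\varepsilon,\eta\le\eta_1$.

If $|x|\le2V$, then $\overline\rho\le3\beta V$, and (i) gives $e_N\le7\beta V$. Otherwise assume $K\in\mathcal K$. For $y\in K$,

$$\rho(x)|\phi(y)-\phi(x)|=\big|h(y)-h(x)-\phi(y)(\rho(y)-\rho(x))\big|\le(1+\beta)V.$$

Hence (ii) gives $e_N\le7\beta V$ when $V\ge\eta$.

When $V\le\eta$, take $u$ from (iii), and put $V_1=V(P_uK)$ and $V_2=V(P_u^\perp K)$. The triangle inequality in $\mathbb R^2$ gives $V_1^2+V_2^2\le V^2$. With $a,b$ as in Lemma 5, we have $|\phi(u)|\le a$ and $a^2+b^2=1$. Therefore

$$\begin{aligned}e_N&\le a(4\beta V_1+3\alpha V_2)+b\,\Gamma V_2+\varepsilon V\\&\le\sqrt{32\beta^2V_1^2+(18\alpha^2+\Gamma^2)V_2^2}+\varepsilon V\\&\le\big(\sqrt{\Gamma^2+18\alpha^2}+\varepsilon\big)V.\end{aligned}$$

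This is at most $\Gamma_dV$ for small $\varepsilon$. ∎

**Theorem 1.** *Let $n\ge2$. Every scalar CPWL function on $\mathbb R^n$ with Euclidean Lipschitz constant $\lambda$ has a realization satisfying*

$$\overline\Phi-\underline\Phi\le c_2\lambda\sqrt{n/\ln n}\ \|\overline x-\underline x\|_1\qquad\text{for all }\underline x\le\overline x.\tag{11}$$

*Consequently, every vector-valued CPWL function on $\mathbb R^n$ has a realization with width factor $c_2n/\sqrt{\ln n}$.*

*Proof.* Take $\tau=\max\{1,\frac12\sqrt{\ln n}\}$. Then $\sigma\ge(2\pi)^{-1/2}e^{-(\tau+2)^2/2}$, so $\beta=O(e^{\tau^2})=O(n^{1/4})$. Hence $\Gamma_{n+1}=O(\sqrt{n/\ln n})$.

Normalize $\lambda=1$. In the representation of Lemma 1, replace each affine piece $p\cdot x+c$ by $p\cdot x+ct/T$, where $T>0$ bounds all the $|c|$. The result is a homogeneous, $\sqrt2$-Lipschitz function of $(x,t)$ that equals the given function at $t=T$.

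Apply Proposition 1 and fix $t=T$. The set $[\underline x,\overline x]\times\{T\}$ is a zonotope with $V=\frac12\|\overline x-\underline x\|_1$. Its output interval has width at most $\sqrt2\,\Gamma_{n+1}\|\overline x-\underline x\|_1$.

To obtain a layered network, store each intermediate value $v$ as the pair $v_+,(-v)_+$, and give each operation its own layer. Interval evaluation of $v_+-(-v)_+$ returns exactly $[\underline v,\overline v]$, and affine forms are evaluated exactly on boxes. Thus (3) reproduces the evaluation of the expression, which proves (11).

For the last claim, write the $k$th output as $\tilde f_k(G_{k1}x_1,\dots,G_{kn}x_n)$, with all slopes of $\tilde f_k$ at most one in absolute value. Then $\tilde f_k$ is $\sqrt n$-Lipschitz. Apply (11), absorb the scaling into the first layer, and place the resulting networks in parallel. ∎

### 3.3 Lower Bound on the Width Factor

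**Lemma 7** (Kashin, 1977). *There is an absolute constant $c_{\rm K}$ such that every $\mathbb R^n$ has a subspace of dimension $\lfloor n/2\rfloor$ on which $\sqrt n\,|a|\le c_{\rm K}\|a\|_1$.*

Let $n\ge6$ and $d=\lfloor n/6\rfloor$. Let $E_0$ be the intersection of this subspace with $\mathbf 1^\perp$, so that $\dim E_0\ge3d-1$.

We construct a tree of depth $d$. Its successive orthogonal moves resemble the adversaries used in convex body chasing (Friedman & Linial, 1993; Bubeck et al., 2020). The freezing of large coordinates comes from Lovett and Meka (2015).

A node is a sequence $(u_1,\dots,u_k)$ of orthogonal vectors in $E_0$, each of length $\sqrt d$. Put $p=(u_1+\dots+u_k)/\sqrt n$. Since $|p|^2\le k$, at most $k$ coordinates satisfy $|p_i|\ge1$. If $k<d$, we can therefore choose $d$ orthonormal vectors in $E_0$ that vanish on these coordinates and are orthogonal to $u_1,\dots,u_k$. The children of the node are obtained by appending one of the $2^d$ signed sums of these vectors.

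Each step changes a coordinate of $p$ by at most $\sqrt{d/n}\le1/2$. Hence $\|p\|_\infty\le3/2$ at every node. Put $\theta=1/(6\sqrt d)$.

**Lemma 8.** *There is a homogeneous CPWL function $f$ with all slopes at most $3$ in absolute value such that, for every leaf $(u_1,\dots,u_d)$,*

$$f\Big(y_0+\sum_jt_ju_j\Big)=\frac d{\sqrt n}\sum_jt_j\tag{12}$$

*whenever $y_0\in E_0^\perp$, all $t_j\ge0$, and $t_{j+1}\le\theta t_j$.*

*Proof.* Take points $y,y'$ of this form whose leaves share exactly $k$ steps, and let $p$ belong to their last common node. The value prescribed at $y$ is $p\cdot y+dT/\sqrt n$, where $T=\sum_{j>k}t_j$. Use primes for the quantities belonging to $y'$.

If $k<d$, put $t=t_{k+1}$, $t'=t'_{k+1}$ and $\Delta=|tu_{k+1}-t'u'_{k+1}|$. Distinct siblings have inner product at most $d-2$, so

$$\Delta^2\ge d(t-t')^2+4tt',\qquad\text{whence}\qquad\Delta\ge\max\{\sqrt d\,|t-t'|,\ t+t'\}.$$

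The coefficients after $t$ sum to at most $2\theta t$, and likewise for $t'$. Projecting $y-y'$ onto $E_0\cap\{u_1,\dots,u_k\}^\perp$ therefore gives $|y-y'|\ge2\Delta/3$. In the same way, $\sqrt d\,|T-T'|\le4\Delta/3$. Hence $d|T-T'|/\sqrt n\le|y-y'|$, which also holds when $k=d$.

The prescribed values are thus consistent and 3-Lipschitz in $\ell_1$. Extend them by the formula of McShane (1934), $f(x)=\inf_y\{f(y)+3\|x-y\|_1\}$. This is a minimum of finitely many value functions of linear programs over cones, so it is homogeneous and CPWL. ∎

**Theorem 2.** *For every $n\ge6$ there is a scalar homogeneous CPWL function on $\mathbb R^n$, with all slopes at most one in absolute value, that has the following property. Every realization has a point $x^*$ and a number $s_0>0$ such that*

$$(\overline\Phi-\underline\Phi)(x^*-\underline s\mathbf 1,\ x^*+\overline s\mathbf 1)\ge c_0\frac{n^2}{\sqrt{\ln n}}\,(\underline s+\overline s)\tag{13}$$

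*whenever $\underline s,\overline s\ge0$ and $\underline s+\overline s\le s_0$.*

*Proof.* It suffices to treat the function $f$ of Lemma 8 and divide by three. Fix a realization.

**Step 1: two sources of width.** At a point $x$, call a hidden neuron *active* if its preactivation is positive, and *critical* if it is zero. Let $Z$ be the set of critical neurons, and let $o$ denote the output. A path is *clear* if all its interior neurons are active. Its weight is the product of its edge weights.

Let the $i$th entry of $a_k\in\mathbb R^n$ be the total weight of the clear paths from input $i$ to neuron $k$. For $j\in Z$, let $W_{kj}$ be the total weight of the clear paths from $j$ to $k$. For $y$ near $x$,

$$v_k(y)=v_k(x)+a_k\cdot(y-x)+\sum_{j\in Z}W_{kj}\omega_j(y).\tag{14}$$

Call $x$ *regular* if the signs of all preactivations are locally constant along $x+E_0^\perp$. Regular points are dense in every translate of $E_0^\perp$. At a regular point, (14) shows that $a_j\in E_0$ for every $j\in Z$.

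For $S\subset Z$ and $j\in S$, define backwards through the layers

$$\zeta_j^S=|W_{oj}|+\sum_{k\in S}\zeta_k^S(W_{kj})_+.$$

Then $0\le\zeta_j^S\le\zeta_j^Z$. Put $\nu(x)=\sum_{j\in Z}\zeta_j^Z\|a_j\|_1$. Let $m(x)$ be the sum of the absolute weights of all clear paths from the inputs to the output.

Consider a small cube $[x-\underline s\mathbf 1,x+\overline s\mathbf 1]$, and put $s=\underline s+\overline s$. Active neurons pass widths unchanged, so

$$\overline\Phi-\underline\Phi\ge m(x)s.\tag{15}$$

Each critical neuron has an output interval $[0,\overline\omega_j]$. Collecting like terms can only shrink an interval, so the interval of $v_k$ contains the interval evaluation of the right side of (14). At a regular point, $a_k\perp\mathbf 1$ for $k\in Z$, and therefore

$$\overline\omega_k\ge\frac s2\|a_k\|_1+\sum_{j\in Z}(W_{kj})_+\overline\omega_j,\qquad\overline\Phi-\underline\Phi\ge\sum_{j\in Z}|W_{oj}|\overline\omega_j.$$

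Repeated substitution gives, at every regular point,

$$\overline\Phi-\underline\Phi\ge\tfrac12\nu(x)s.\tag{16}$$

**Step 2: one move in the tree.** Let $x=y_0+\sum_{j\le k}t_ju_j$ be regular, where $y_0\in E_0^\perp$, $(u_1,\dots,u_k)$ is a node with $k<d$, and the $t_j$ are positive with $t_{j+1}\le\theta t_j$. Let $u$ be the last vector of a uniformly random child. Take $t>0$ small enough for all children.

Let $S\subset Z$ consist of the neurons that are active at $x+tu$. Grouping the clear paths at $x+tu$ by the neurons of $S$ that they visit gives

$$m(x+tu)-m(x)\ge\sum_{j\in S}\zeta_j^S\|a_j\|_1.\tag{17}$$

By (12), $f(x+tu)-f(x)=td/\sqrt n$. In (14), replace $W_{oj}$ by $|W_{oj}|$, replace the other $W_{kj}$ by their positive parts, and substitute repeatedly. With $\tau=\sqrt{2\ln n}$, we obtain

$$\frac d{\sqrt n}-a_o\cdot u\le\sum_{j\in S}\zeta_j^S\,a_j\cdot u\le\tau\sum_{j\in S}\zeta_j^S|a_j|+\sum_{j\in Z}\zeta_j^Z\big(a_j\cdot u-\tau|a_j|\big)_+.$$

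Now $\mathbb Eu=0$, and Hoeffding's inequality gives

$$\mathbb E(a\cdot u-\tau|a|)_+\le|a|\int_\tau^\infty e^{-r^2/2}\,dr\le\frac{|a|}n.$$

Taking expectations, and using Lemma 7 and (17), we find

$$\frac d{c_{\rm K}}\le\tau\,\mathbb E\big[m(x+tu)-m(x)\big]+\frac{\nu(x)}n.$$

So either $\nu(x)\ge nd/(2c_{\rm K})$, or some child increases $m$ by at least $d/(2c_{\rm K}\tau)$.

**Step 3: iteration.** Start at the origin. Before each move, perturb the current point slightly along $E_0^\perp$ to make it regular. Active neurons remain active, so $m$ does not decrease.

If the first alternative ever occurs, (16) gives a width of at least $nds/(4c_{\rm K})$. Otherwise, after $d$ moves, (15) gives a width of at least $d^2s/(2c_{\rm K}\tau)$. Since $d\ge n/12$, both cases imply (13). ∎

We can now answer the first two questions of Problem 1.

**Theorem 3.** *For every $n\ge2$,*

$$c_1\frac n{\sqrt{\ln n}}\le\kappa_n\le c_2\frac n{\sqrt{\ln n}}.$$

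*Proof.* The upper bound is Theorem 1. For $n\ge6$, the function in Theorem 2 has $G\mathbf 1\le n$, so (5) and (13) give the lower bound. For smaller $n$, use $\kappa_n\ge1$. ∎

**Remark 1.** The lower bound in Theorem 3 persists for all nondecreasing activations with finite one-sided derivatives, including mixtures of ReLU and tanh. Take one-sided directional derivatives of the network and of (3) at the origin. Each activation becomes $\lambda_1t_+-\lambda_2(-t)_+$ with $\lambda_1,\lambda_2\ge0$, which two ReLU neurons evaluate exactly on intervals. Since the function in Theorem 2 is homogeneous, the resulting ReLU network realizes it and inherits (5).

**Remark 2.** The loss comes from applying (3) to elementwise activations. If maximum and minimum are allowed as gates with their exact interval rules, Lemma 1 gives width factor one, because neither gate increases the largest width of its arguments.

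## 4. Application to Interval Observer Design

Let $w=\overline x-\underline x$. For a number $\kappa$, consider the conditions

$$QA-MC\ \text{is Metzler},\qquad\mathbf 1^T(QA-MC+\kappa QB_\Phi G)<0.\tag{18}$$

The unknowns are a positive diagonal matrix $Q$ and a matrix $M$. This is a linear feasibility problem of the kind used by Xiang (2021), with $\kappa G$ replacing the bound computed from the weights.

**Theorem 4.** *(a) Let $n\ge2$, and suppose that (18) is feasible with $\kappa=c_2n/\sqrt{\ln n}$. Then $\Phi$ has a realization for which the observer (4), with $\underline L=\overline L=Q^{-1}M$ and under Assumption 1, satisfies*

$$\frac d{dt}\mathbf 1^TQw\le-\lambda\,\mathbf 1^TQw+\mathbf 1^TQB_u(\overline u-\underline u)$$

*for some $\lambda>0$. In particular, $w\to0$ exponentially when the input is known exactly.*

*(b) For every $n\ge7$ there is a system (1) for which (18) is feasible for all $0\le\kappa\le c_0n/(2\sqrt{\ln n})$, and which has the following property. For every realization of $\Phi$ there are a constant input and an equilibrium at which $w$ does not tend to zero. This holds for all gains and input bounds satisfying Assumption 1, and for all strictly positive initial errors.*

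*Proof.* (a) Use the realization from Theorem 1. Subtracting the equations in (4) gives

$$\dot w\le(A-Q^{-1}MC+\kappa B_\Phi G)w+B_u(\overline u-\underline u).$$

Multiply by $\mathbf 1^TQ$, and use $w\ge0$ and the strict inequality in (18).

(b) Let $f$ be the function of Theorem 2 in $n-1$ variables, and put $a=c_0(n-1)^2/\sqrt{\ln(n-1)}$. Consider

$$\dot x=-ax+\mathbf 1f(x_1,\dots,x_{n-1})+u,\qquad y=x_n.$$

With $Q=I$ and $M=0$, condition (18) holds whenever $0\le\kappa<a/n$. This covers the stated range.

Fix a realization. Setting its last input to zero gives a realization of $f$. Take $x^*$ and $s_0$ from Theorem 2, and choose the constant input that makes $(x^*,0)$ an equilibrium. At this equilibrium, the Metzler condition and the input bounds give, for $i<n$,

$$\dot{\underline e}_i\ge-a\underline e_i+\Phi-\underline\Phi,\qquad\dot{\overline e}_i\ge-a\overline e_i+\overline\Phi-\Phi.$$

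Put $\underline s=\min_{i<n}\underline e_i$, $\overline s=\min_{i<n}\overline e_i$ and $s=\underline s+\overline s$. The observer's box contains $[x^*-\underline s\mathbf 1,x^*+\overline s\mathbf 1]\times\{0\}$. By (13) and monotonicity in the box, for almost every time,

$$\dot s\ge-as+a\min\{s,s_0\}.$$

Hence $w_i(t)\ge s(t)\ge\min\{s(0),s_0\}>0$ for all $t\ge0$ and $i<n$. ∎

**Remark 3.** Part (a) does not assert that the matrix inequality of T. Wang et al. (2024) becomes feasible after rewriting. That inequality uses global sector bounds, so it does not account for the neurons switched off by the gates in Lemma 3.

## 5. Conclusions

Exact rewriting reduces the width factor of any ReLU network with $n\ge2$ inputs to $O(n/\sqrt{\ln n})$, and this order is optimal in the worst case. The same order is the margin over the slope matrix that suffices, and for some plants is needed, for convergence of an observer with auxiliary networks. The construction uses compactness and may produce very large networks. The best factor attainable with networks of polynomial size remains to be determined.

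## References

Baader, M., Mirman, M., & Vechev, M. (2020). Universal approximation with certified networks. *ICLR*.

Baader, M., Müller, M. N., Mao, Y., & Vechev, M. (2024). Expressivity of ReLU-networks under convex relaxations. *ICLR*. arXiv:2311.04015.

Boucheron, S., Lugosi, G., & Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Bubeck, S., Klartag, B., Lee, Y. T., Li, Y., & Sellke, M. (2020). Chasing nested convex bodies nearly optimally. *SODA*. arXiv:1811.00999.

Efimov, D., & Raïssi, T. (2016). Design of interval observers for uncertain dynamical systems. *Automation and Remote Control, 77*.

Friedman, J., & Linial, N. (1993). On convex body chasing. *Discrete & Computational Geometry, 9*.

Gowal, S., et al. (2018). On the effectiveness of interval bound propagation for training verifiably robust models. arXiv:1810.12715.

Kashin, B. S. (1977). Diameters of some finite-dimensional sets and classes of smooth functions. *Izvestiya Akademii Nauk SSSR, Seriya Matematicheskaya, 41*.

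Lovett, S., & Meka, R. (2015). Constructive discrepancy minimization by walking on the edges. *SIAM Journal on Computing, 44*.

Mao, Y., Müller, M. N., Fischer, M., & Vechev, M. (2024). Understanding certified training with interval bound propagation. *ICLR*. arXiv:2306.10426.

Mao, Y., Zhang, Y., & Vechev, M. (2026). Expressiveness of multi-neuron convex relaxations in neural network certification. *ICLR*. arXiv:2410.06816.

Mather, J. (2012). Notes on topological stability. *Bulletin of the American Mathematical Society, 49*.

McShane, E. J. (1934). Extension of range of functions. *Bulletin of the American Mathematical Society, 40*.

Mirman, M., Baader, M., & Vechev, M. (2022). The fundamental limits of interval arithmetic for neural networks. arXiv:2112.05235.

Moore, R. E. (1966). *Interval Analysis*. Prentice-Hall.

Ovchinnikov, S. (2002). Max-min representation of piecewise linear functions. *Beiträge zur Algebra und Geometrie, 43*.

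Wang, T., Li, Y., Mo, Z., Cooke, W., & Xiang, W. (2024). Observer-based safety monitoring of nonlinear dynamical systems with neural networks via quadratic constraint approach. arXiv:2411.10262.

Wang, Z., Albarghouthi, A., Prakriya, G., & Jha, S. (2022). Interval universal approximation for neural networks. *Proceedings of the ACM on Programming Languages, 6*(POPL).

Xiang, W. (2021). Run-time safety monitoring of neural-network-enabled dynamical systems. arXiv:2101.08297.
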